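# Gaps in the Poor–Verdú-type Bounds on the Error Probability for Classical and Quantum Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Summary.** Kubo and Nagaoka extended the Poor–Verdú lower bound on the error probability to classical and quantum multiple access channels (MACs). We examine how far their bound can be from the true error probability. First, on fixed large alphabets, we construct open sets of memoryless classical MACs with strictly positive transition probabilities for which the bound, minimized over product inputs, overestimates the reliability function by an arbitrarily large factor at rates close to the sum capacity. Second, we identify the cause. If the product input may be conditioned on a set of probability tending to one, then for every strictly positive memoryless classical MAC the exponent of the bound equals the best exponent attainable for almost all message pairs. For full-rank quantum outputs we prove the weaker statement that it is at most twice that exponent plus the sum rate. Third, for a fixed input distribution in finite dimension, if the optimized quantum bound equals $\lambda$, the minimum error probability is at most $\lambda(1+\log(1/\lambda))$. This function cannot be improved, whereas $2\lambda$ suffices classically.

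## 1. Introduction

Poor and Verdú [3] gave an information-spectrum lower bound on the error probability and conjectured that it determines the reliability function of a channel. Alajaji, Chen and Rached [4] disproved this for the binary erasure channel at low rates, using the zeros of that channel. Later work obtained tight bounds for a *given* code by tilting the posterior distribution [5], [6] or by optimizing an auxiliary output distribution [7].

For MACs, Kubo and Nagaoka [1] strengthened the bounds of Han [8] and of Yagi and Oohama, and derived Poor–Verdú-type bounds in both the classical and the quantum case. They recently proved that their converse gives the $\varepsilon$-capacity region of general classical-quantum MACs [2]. That result does not say whether the bounds give the correct size of a small error probability, which is the question studied here.

All alphabets and dimensions are finite, and logarithms are natural. We write $x=(x_1,x_2)$. The projector onto the nonnegative eigenspace of $B-A$ is $\{A\le B\}$, and $\{A>B\}:=I-\{A\le B\}$. We use two settings.

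- **Setting A.** States $W_x$ on $\mathcal H$ and a distribution $p$ on $\mathcal X_1\times\mathcal X_2$ are given. A POVM $Y$ has error probability $\mathrm{Pe}(Y):=1-\sum_x p(x)\mathrm{Tr}[W_xY_x]$. The channel is *classical* if all $W_x$ are diagonal in one basis $\mathcal Y$, with entries $W(y|x)$.

- **Setting B.** The channel is used $n$ times, and $W_x$ denotes the product state for $x\in\mathcal X_1^n\times\mathcal X_2^n$. A code consists of codebooks $\mathcal C_i\subset\mathcal X_i^n$ and a POVM indexed by $\mathcal C_1\times\mathcal C_2$. The pair $x$ has error probability $1-\mathrm{Tr}[W_xY_x]$, and $\mathrm{Pe}$ is the average over all pairs. The channel is *positive* if all single-letter states are at least $wI$ for some $w>0$.

In Setting A, Kubo and Nagaoka [1, Corollaries 2 and 6] proved that, for all $\alpha_1,\alpha_2,\alpha_3\ge0$,

$$\mathrm{Pe}(Y)\ge\Big(1-\sum_i\alpha_i\Big)\sum_xp(x)\,\mathrm{Tr}\big[W_x\{p(x)W_x\le W_{\alpha,x}\}\big],\tag{1}$$

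where

$$W_{\alpha,x}:=\alpha_1\sum_up(u,x_2)W_{u,x_2}+\alpha_2\sum_vp(x_1,v)W_{x_1,v}+\alpha_3\sum_{x'}p(x')W_{x'}.$$

To state its consequence in Setting B, take distributions $p_i$ on $\mathcal X_i^n$, numbers $L_i>0$ and a set $S\subset\mathcal X_1^n\times\mathcal X_2^n$. Put $p=p_1\times p_2$, $W^S_x:=1\{x\in S\}W_x$ and

$$\Sigma_x:=L_1\sum_up_1(u)W^S_{u,x_2}+L_2\sum_vp_2(v)W^S_{x_1,v}+L_1L_2\sum_{x'}p(x')W^S_{x'},\tag{2}$$

$$\kappa(L_1,L_2|p_1,p_2,S):=\sum_{x\in S}p(x)\,\mathrm{Tr}[W_x\{W_x\le\Sigma_x\}].\tag{3}$$

We omit $S$ when it is the whole space. In that case (3) is the quantity whose limit superior is called $K$ in [1], with the output marginals as auxiliary states.

Given a code and a nonempty $S\subset\mathcal C_1\times\mathcal C_2$, apply (1) to the uniform distribution on $S$ with $\alpha=(\frac14,\frac14,\frac1{16})$. With $p_i$ uniform on $\mathcal C_i$, we get

$$\text{average error probability on }S\ \ge\ \tfrac7{16}\,\kappa\big(\tfrac14|\mathcal C_1|,\tfrac14|\mathcal C_2|\,\big|\,p_1,p_2,S\big).\tag{4}$$

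Minimizing over the input distributions gives a bound that holds for all codes.

**Definition 1.** Let $R=(R_1,R_2)$ with $R_i\ge0$.

- The reliability function $E(R)$ is the supremum of $\liminf-\frac1n\log\mathrm{Pe}$ over sequences of codes with $\liminf\frac1n\log|\mathcal C_i|\ge R_i$. We set $\sup\emptyset=0$.
- The Poor–Verdú exponent $E_{\rm PV}(R)$ is the supremum of $\liminf-\frac1n\log\kappa(L_1,L_2|p_1,p_2)$ over sequences of $p_i$ and $L_i$ with $\liminf\frac1n\log L_i\ge R_i$.

By (4), $E(R)\le E_{\rm PV}(R)$. Equality would be the MAC version of the Poor–Verdú conjecture.

In section 2 we show that equality fails by an unbounded factor even for positive classical MACs (Theorem 1). In section 3 we prove a reverse inequality for positive MACs (Theorem 2). In section 4 we use it to show that, classically, the gap comes entirely from a vanishing fraction of the message pairs. In section 5 we find the exact worst-case gap of (1) in the quantum Setting A (Theorem 3). Section 6 lists what remains open.

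## 2. A counterexample for the positive classical MACs

Let $\mathcal X_1=\mathcal X_2=[q]:=\{1,\dots,q\}$, and let $\mathcal Y$ consist of the subsets of $[q]$ with one or two elements. The channel $(a,b)\mapsto\{a,b\}$ is the two-user $q$-frequency channel of Chang and Wolf [9]. Write $s(x)\in\mathcal Y^n$ for its output on input $x$. We consider the perturbations of this channel that satisfy

$$\eta<W(y|a,b)<2\eta\qquad\text{for all }y\ne\{a,b\}.\tag{5}$$

For small $\eta>0$ they form a nonempty open set of positive MACs.

**Theorem 1.** *Let $q\ge2^{18}$, and let $R_1,R_2<\log q$ satisfy*

$$2\log q-\tfrac34<R_1+R_2<2\log q-\log2.\tag{6}$$

*There are $c,\eta_0>0$, depending only on $q$ and $R$, such that for $\eta<\eta_0$ every channel satisfying (5) has*

$$0<E(R)\le2\log q+1,\qquad E_{\rm PV}(R)\ge c\log(1/\eta).$$

*In particular, $E_{\rm PV}(R)/E(R)\to\infty$ as $\eta\to0$.*

The sum capacity is at most $\log|\mathcal Y|\le2\log q-\log2+1/q$, so the rates in (6) are within $0.06$ nats of it.

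At these rates every code has two pairs with the same noiseless output. On the other hand, we will choose inputs for which any two noiseless outputs either coincide or are far apart, and the exact coincidences are too few to be detected by (3).

The next lemma gives the first fact. It combines an injectivity argument of the kind used by van Tilborg for the binary adder channel [10] (see also [11]) with Marton's coupling [12]. Let $h$ be the binary entropy function.

**Lemma 1.** *If $q\ge2^{18}$ and $|\mathcal C_1||\mathcal C_2|\ge q^{2n}e^{-3n/4}$, then $s$ is not injective on $\mathcal C_1\times\mathcal C_2$.*

*Proof.* Suppose that $s$ is injective. Let $t(u,v)$ be the word whose $j$th letter is $(u_j,v_j)$ if $u_j\ne v_j$, and $*$ otherwise. If $t(u,v)=t(u',v')$, then $s(u,v')=s(u',v)$, as one checks letter by letter. Hence $t$ is also injective on $\mathcal C_1\times\mathcal C_2$.

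We couple uniform words $U\in\mathcal C_1$ and $V\in\mathcal C_2$ one letter at a time. Let $\mu_j$ be the law of $U_j$ given $U^{j-1}$, and $\nu_j$ that of $V_j$ given $V^{j-1}$. Given the joint past, draw $(U_j,V_j)$ from the maximal coupling of $\mu_j$ and $\nu_j$ in which the two letters are independent conditionally on being different.

Let $\beta_j$ be the conditional probability that $U_j=V_j$, and put

$$\beta:=\frac1n\sum_j\mathbb E\beta_j,\qquad d_j:=2\log q-H(\mu_j)-H(\nu_j).$$

By the chain rule, $\sum_j\mathbb Ed_j\le3n/4$. Pinsker's inequality, applied to $\mu_j$ and $\nu_j$ against the uniform distribution, gives $1-\beta_j\le\sqrt{d_j}$. By concavity,

$$\beta\ge1-\sqrt{3/4}>1/8.$$

Given the past, conditioning on whether $U_j=V_j$ shows that $I(U_j;V_j)\le h(\beta_j)+\beta_j\log q$. Therefore

$$H(U,V)\ge n\big(2\log q-\tfrac34-h(\beta)-\beta\log q\big).$$

By the injectivity of $t$ and subadditivity,

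$$H(U,V)=H(t(U,V))\le n\big(h(\beta)+2(1-\beta)\log q\big).$$

Thus $\beta\log q\le\frac34+2h(\beta)$. Since $h(\beta)/\beta$ is decreasing,

$$\log q\le6+16h(1/8)<12.1<18\log2,$$

a contradiction. ∎

*Proof of Theorem 1.* Choose $0<\epsilon<1$ with

$$R_i\le\log q-4\epsilon,\qquad R_1+R_2\le2\log q-\log2-4\epsilon.$$

Take $\eta$ small enough that $W(\{a,b\}|a,b)\ge e^{-\epsilon/2}$ and $2|\mathcal Y|\eta\le1$.

*Bounds on $E$.* With uniform inputs, the noiseless channel has

$$I(X_1;Y|X_2)=I(X_2;Y|X_1)=\log q,\qquad I(X_1X_2;Y)\ge2\log q-\log2.$$

By continuity, $R$ satisfies the three rate constraints strictly when $\eta$ is small. The random coding exponent is then positive [13], so $E(R)>0$.

For large $n$, Lemma 1 shows that every code in a sequence of rate $R$ has two pairs with the same noiseless output. On receiving that word, the probabilities that the decoder declares these two pairs sum to at most one. Their error probabilities therefore sum to at least $e^{-\epsilon n/2}$. Hence $\mathrm{Pe}\ge e^{-\epsilon n/2}q^{-2n}$, and $E(R)\le2\log q+1$.

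*Choice of inputs.* We protect the output by a linear code common to both senders, in the manner of Körner and Marton [14]. Let $\Gamma=\mathbb F_3^q$, with unit vectors $\mathbf e_a$. The sum $\mathbf e_a+\mathbf e_b$ and the set $\{a,b\}$ determine each other.

Choose $\theta>0$ so small that $2^\theta\le e^{\epsilon/2}$ and, for all $n$, a Hamming ball of radius $3\theta n$ in $\Gamma^n$ has at most $e^{\epsilon n}$ elements. Let $r$ be the least integer with $3^r>e^{\epsilon n}$. By the union bound over a random linear map, there is a linear $\phi:\Gamma^n\to\mathbb F_3^r$ whose kernel has no nonzero word of weight at most $3\theta n$.

Let $D\subset[q]^n$ be a largest fiber of $u\mapsto\phi(\mathbf e_{u_1},\dots,\mathbf e_{u_n})$. Then $|D|\ge q^ne^{-\epsilon n}/3$, and by linearity, for $x,x'\in D\times D$,

$$s(x)=s(x')\quad\text{or}\quad d_H(s(x),s(x'))>3\theta n.\tag{7}$$

Let $p_1=p_2$ be uniform on $D$, and let $L_i=e^{nR_i}$.

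*Bound on $\kappa$.* Fix $x\in D\times D$. By (2), $\Sigma_x$ is a nonnegative combination of the $W_{x'}$ with $x'\in D\times D$. Its total weight is $L_1+L_2+L_1L_2\le3q^{2n}$.

At most $2^n$ pairs $x'$ have $s(x')=s(x)$, and only $x$ itself among them satisfies $x_1'=x_1$ or $x_2'=x_2$. Their total weight is thus at most

$$\frac{L_1+L_2}{|D|}+\frac{2^nL_1L_2}{|D|^2}\le15e^{-2\epsilon n}.$$

Suppose that $k:=d_H(y,s(x))\le\theta n$. Then $W(y|x)\ge e^{-\epsilon n/2}\eta^k$, and there are two cases for $x'$.

- If $s(x')=s(x)$, then $W(y|x')\le(2\eta)^k\le e^{\epsilon n}W(y|x)$.
- Otherwise (7) gives $d_H(y,s(x'))\ge k+\theta n$, so $W(y|x')\le e^{\epsilon n}(2\eta)^{\theta n}W(y|x)$.

Consequently

$$\frac{\Sigma_x(y)}{W(y|x)}\le15e^{-\epsilon n}+3\big(q^2e^\epsilon(2\eta)^\theta\big)^n<1$$

for small $\eta$ and large $n$. Only outputs with $k>\theta n$ contribute to (3), so

$$\kappa\le2^n(2|\mathcal Y|\eta)^{\theta n}.$$

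This gives $E_{\rm PV}(R)\ge\frac\theta2\log(1/\eta)$ for small $\eta$. ∎

**Remark 1.** The order $\log(1/\eta)$ is the largest possible. For a positive classical MAC and a fixed $y$, Markov's inequality shows that $W(y|x)\le\Sigma_x(y)$ with $p$-probability at least $1-1/(L_1L_2)$. Hence $E_{\rm PV}(R)\le\log(1/w)$ whenever $R_1+R_2>0$.

**Remark 2.** Auxiliary output distributions do not remove the gap. Let $M_i=|\mathcal C_i|$ and $M_3=M_1M_2$. The Han and Yagi–Oohama bounds follow from the bound of [1, Corollary 3], whose value is

$$1-\sum_i\frac{\gamma_i}{M_i}-\sum_{x,y}p(x)\,[W(y|x)-g_x(y)]_+.\tag{8}$$

Here $g_x(y)=\gamma_1g_1(y|x_2)+\gamma_2g_2(y|x_1)+\gamma_3g_3(y)$, with $\gamma_i\ge0$ and probability distributions $g_i$.

Take $L_i=M_i$ and $A_x=\{y:W(y|x)>\Sigma_x(y)\}$. By Markov's inequality, the event $y\in A_x$ has probability at most $1/M_1$ given $x_2$, at most $1/M_2$ given $x_1$, and at most $1/M_3$ unconditionally. So $\sum_xp(x)g_x(A_x)\le\sum_i\gamma_i/M_i$.

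Restricting the sum in (8) to $y\in A_x$ now shows that (8) is at most $\kappa(M_1,M_2|p_1,p_2)$. Theorem 1 therefore applies to all these bounds, once they are minimized over product inputs.

## 3. A reverse inequality for the positive classical and quantum MACs

We next show that a small value of (3) does produce a code that is good for most pairs. The main step is a boundary estimate for projectors. Its starting point is the Efron–Stein inequality [15], whose usual proof also works for product states.

**Lemma 2.** *Let $\rho$ and $\omega$ be product states on $\mathcal H^{\otimes n}$ whose factors are at least $wI$. For a projector $P$, put*

$$Q:=I-P,\qquad N:=\sum_{j=1}^n(\mathrm{Tr}_jQ)\otimes I_j,\qquad B:=PNP,\qquad a:=\mathrm{Tr}[\omega P].$$

*Then*

$$\mathrm{Tr}[\rho B]\le\frac{4n}w\mathrm{Tr}[\rho Q],\tag{9}$$

$$a^2(1-a)\le n\,\mathrm{Tr}[\omega B].\tag{10}$$

*If $P$ commutes with $\omega$, then also*

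$$a(1-a)\le\mathrm{Tr}[\omega B].\tag{11}$$

*Proof.* Since $I\le\rho_j/w$, we have $\mathrm{Tr}[\rho N]\le(n/w)\mathrm{Tr}[\rho Q]$. Also $\|N\|\le n\dim\mathcal H\le n/w$. Writing $P=I-Q$, we obtain

$$\mathrm{Tr}[\rho B]=\|N^{1/2}P\rho^{1/2}\|_2^2\le2\mathrm{Tr}[\rho N]+2\|N\|\mathrm{Tr}[\rho Q],$$

which proves (9).

Define $\mathcal E_j(X):=\mathrm{Tr}_j[\omega_jX]\otimes I_j$. These maps are positive and unital. They are commuting orthogonal projections for the inner product $\mathrm{Tr}[\omega X^\dagger Z]$, and their product is $X\mapsto\mathrm{Tr}[\omega X]I$. From $1-\prod_j\mathcal E_j\le\sum_j(1-\mathcal E_j)$ we get

$$a(1-a)\le\sum_j\mathrm{Tr}\big[\omega P(P-\mathcal E_j(P))\big]=\sum_j\mathrm{Tr}[\omega P\mathcal E_j(Q)].\tag{12}$$

Since $\omega_j\le I$, we have $\sum_j\mathcal E_j(Q)\le N$. This proves (11) in the commuting case.

In general, the Cauchy–Schwarz inequality and $\mathrm{Tr}[\omega\mathcal E_j(Q)]=1-a$ give

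$$|\mathrm{Tr}[\omega P\mathcal E_j(Q)]|^2\le(1-a)\,\mathrm{Tr}[\omega P\mathcal E_j(Q)P].$$

Together with (12), this yields $a^2(1-a)^2\le n(1-a)\mathrm{Tr}[\omega B]$, and (10) follows. ∎

**Theorem 2.** *In Setting B, let the channel be positive, and let $\kappa=\kappa(L_1,L_2|p_1,p_2,S)$. Let $0<\delta<1$, and let $M_i\le\delta L_i+1$ be positive integers. Put*

$$\varepsilon:=\begin{cases}2\kappa/\delta+32n\kappa/w&\text{for a classical channel},\\[2pt]2\kappa/\delta+12n\sqrt{M_1M_2\kappa/w}&\text{for a quantum channel}.\end{cases}$$

*If $\varepsilon<1/2$, there is a code with $|\mathcal C_i|\le M_i$ in which at least $(p(S)-4\delta)M_1M_2$ pairs have error probability at most $\varepsilon$.*

*Proof.* For $x\in S$, let $P_x=\{W_x>\Sigma_x\}$, and let $B_x$ be the associated operator in Lemma 2. For $x\notin S$, put $P_x=B_x=0$.

Since $P_x(W_x-\Sigma_x)P_x\ge0$, for $x\in S$ we have

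$$\mathrm{Tr}[\Sigma_xP_x]\le1,\qquad\mathrm{Tr}[\Sigma_xB_x]\le\mathrm{Tr}[W_xB_x]\le\frac{4n}w\mathrm{Tr}[W_x(I-P_x)],\tag{13}$$

where the last step is (9).

Draw $M_i$ codewords independently from $p_i$, and let $X(m)$ be the codeword pair of the message pair $m$. Fix $m$. Split the pairs $m'\ne m$ according to which of their two components differ from those of $m$. By (2) and $M_i-1\le\delta L_i$, every family of operators $A_x\ge0$ satisfies

$$\mathbb E\sum_{m'\ne m}\mathrm{Tr}\big[W^S_{X(m)}A_{X(m')}\big]\le\delta\sum_xp(x)\mathrm{Tr}[\Sigma_xA_x].\tag{14}$$

Put $a_{m'}:=\mathrm{Tr}[W_{X(m)}P_{X(m')}]$. Call $m$ *good* if $X(m)\in S$ and

$$\mathrm{Tr}[W_{X(m)}(I-P_{X(m)})]\le\frac\kappa\delta,\qquad\sum_{m'\ne m}a_{m'}\le\frac12,\qquad\sum_{m'\ne m}\mathrm{Tr}[W_{X(m)}B_{X(m')}]\le\frac{4n\kappa}w.$$

By (3), (13), (14) and Markov's inequality, these three conditions fail jointly with $X(m)\in S$ with probabilities at most $\delta$, $2\delta$ and $\delta$. So some choice of codewords has at least $(p(S)-4\delta)M_1M_2$ good message pairs. Fix such a choice.

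For a good $m$, every $a_{m'}$ is at most $1/2$. In the classical case, (11) gives

$$\sum_{m'\ne m}a_{m'}\le8n\kappa/w.$$

In the quantum case, (10) gives $\sum_{m'\ne m}a_{m'}^2\le8n^2\kappa/w$, and hence

$$\sum_{m'\ne m}a_{m'}\le n\sqrt{8M_1M_2\kappa/w}.$$

As in [2], decode with the square-root measurement of the projectors $P_{X(m)}$. The Hayashi–Nagaoka inequality [16, Lemma 2] states that

$$I-(P+T)^{-1/2}P(P+T)^{-1/2}\le2(I-P)+4T$$

for $0\le P\le I$ and $T\ge0$. Thus a good $m$ has error probability at most $2\kappa/\delta+4\sum_{m'\ne m}a_{m'}\le\varepsilon$.

Finally, since $\varepsilon<1/2$, different good message pairs have different codeword pairs. Let $\mathcal C_i$ be the set of distinct codewords of sender $i$, and let the decoder report the codeword pair of the decoded message. ∎

## 4. Corollaries of Theorem 2 in Setting B

The freedom to use non-product input distributions in (1) lets us turn Theorem 2 into an exact formula.

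**Definition 2.**

- The exponent $E^\circ(R)$ is defined as $E(R)$, with $\mathrm{Pe}$ replaced by the largest error probability on a set $S\subset\mathcal C_1\times\mathcal C_2$. The sets may be chosen freely, subject to $|S|/(|\mathcal C_1||\mathcal C_2|)\to1$.
- The exponent $E^\circ_{\rm PV}(R)$ is defined as $E_{\rm PV}(R)$, using $\kappa(L_1,L_2|p_1,p_2,S)$ with any sets satisfying $p(S)\to1$.

**Corollary 1.** *For every positive classical MAC and all $R_1,R_2\ge0$,*

$$E(R)\le E_{\rm PV}(R)\le E^\circ_{\rm PV}(R)=E^\circ(R).\tag{15}$$

*For every positive quantum MAC,*

$$E^\circ(R)\le E^\circ_{\rm PV}(R)\le2E^\circ(R)+R_1+R_2.\tag{16}$$

*Proof.* The inequalities $E\le E_{\rm PV}\le E^\circ_{\rm PV}$ and $E^\circ\le E^\circ_{\rm PV}$ follow from (4) and the definitions.

For the other direction, take sequences admissible for $E^\circ_{\rm PV}(R)$, and let $f:=\liminf-\frac1n\log\kappa$. We may assume $f>0$ in the classical case and $f>R_1+R_2$ in the quantum case. Apply Theorem 2 with

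$$\delta=1/n,\qquad M_i=\lfloor\min\{L_i,e^{nR_i}\}/n\rfloor+1.$$

Then $\frac1n\log M_i\to R_i$. The number $\varepsilon$ decays with exponent at least $f$ in the classical case, and at least $(f-R_1-R_2)/2$ in the quantum case.

There are $(1-o(1))M_1M_2$ pairs with error probability at most $\varepsilon$. This also forces $|\mathcal C_i|=(1-o(1))M_i$, so the codes are admissible for $E^\circ(R)$. ∎

By (15), for positive classical MACs no converse argument that survives the deletion of a vanishing fraction of the message pairs can give a smaller exponent than $E_{\rm PV}$. The improvement in Theorem 1 uses the fact that the exceptional pairs cannot be deleted while keeping a product code of the same rate.

With one sender they can be deleted. If $|\mathcal X_2|=1$ and $R_2=0$, the set $S$ is itself a code, so $E^\circ\le E$. Then (15) gives $E_{\rm PV}=E$, and (16) gives $E_{\rm PV}\le2E+R_1$. Among positive channels, the behavior in Theorem 1 therefore needs two senders, even if quantum outputs are allowed.

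## 5. The gap for the quantum MACs in Setting A

We now fix the input distribution. Let $\mathrm{Pe}^*$ be the minimum of $\mathrm{Pe}(Y)$, and let $\mathrm{PV}$ be the supremum of the right-hand side of (1) over $\alpha_i\ge0$.

Classically, the maximum a posteriori decoder is correct whenever the true input has posterior probability above $1/2$. Taking $\alpha=(0,0,\frac12)$ gives $\mathrm{Pe}^*\le2\,\mathrm{PV}$. No constant factor works in the quantum case.

We use the operator layer cake theorem of Cheng and Liu [17]: for $A\ge0$ and $\rho>0$,

$$\int_0^\infty\{A>t\rho\}\,dt=\int_0^\infty(\rho+t)^{-1}A(\rho+t)^{-1}\,dt.\tag{17}$$

The measurement in the first half of the next proof is theirs.

**Theorem 3.** *Put $\varphi(\lambda):=\lambda(1+\log(1/\lambda))$ and $\varphi(0):=0$. In Setting A,*

$$\mathrm{PV}\le\mathrm{Pe}^*\le\varphi(\mathrm{PV}).$$

*For every $0<\lambda<1$, there is a sequence of pure-state MACs with uniform inputs for which $\mathrm{PV}\le\lambda$ and $\mathrm{Pe}^*\to\varphi(\lambda)$.*

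*Proof.* The first inequality is (1). For the second, put $\rho_x=p(x)W_x$ and $\rho=\sum_x\rho_x$, and restrict to the support of $\rho$. Since $\rho_x\le\rho$, (17) shows that

$$Y_x:=\int_0^1\{\rho_x>t\rho\}\,dt$$

is a POVM. Using the definition of $\mathrm{PV}$ with $\alpha=(0,0,t)$, we get

$$\mathrm{Pe}(Y)=\int_0^1\sum_x\mathrm{Tr}[\rho_x\{\rho_x\le t\rho\}]\,dt\le\int_0^1\min\Big\{1,\frac{\mathrm{PV}}{1-t}\Big\}dt=\varphi(\mathrm{PV}).$$

For the examples, let $\mathcal X_1=\mathcal X_2=[m]$ with uniform inputs. Put

$$d_k:=m-\min\{m-1,\lfloor\lambda m^2/k\rfloor\},\qquad\mathcal H:=\bigoplus_{k=1}^m\mathbb C^{d_k}.$$

Let $W_{j,k}$ be the pure state given by

$$\psi_{j,k}:=d_k^{-1/2}\sum_{l=1}^{d_k}e^{2\pi ijl/m}|k,l\rangle.$$

Since $W_{j,k}\le I$, the success probability is at most $\dim\mathcal H/m^2$. Therefore

$$\mathrm{Pe}^*\ge\frac1m\sum_{k=1}^m\Big(1-\frac{d_k}m\Big)\ \longrightarrow\ \int_0^1\min\{1,\lambda/t\}\,dt=\varphi(\lambda).\tag{18}$$

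It remains to bound $\mathrm{PV}$. Let $\bar\alpha:=\sum_i\alpha_i$. We may assume $\bar\alpha<1$, since otherwise the right-hand side of (1) is nonpositive.

The sum $\sum_jW_{j,k}$ equals $m/d_k$ times the identity on the $k$th block. So $\psi_{j,k}$ is an eigenvector of $W_{\alpha,(j,k)}$ with eigenvalue

$$m^{-2}\big((\alpha_1+\alpha_3)m/d_k+\alpha_2\big)\le m^{-2}\,\bar\alpha\,m/d_k.$$

The term $(j,k)$ in (1) thus vanishes unless $d_k/m\le\bar\alpha$. That condition implies $1-\bar\alpha\le\lambda m/k$, which holds for at most a fraction $\lambda/(1-\bar\alpha)$ of the indices $k$.

Hence $\mathrm{PV}\le\lambda$. As $\varphi$ is increasing on $[0,1]$, we have $\mathrm{Pe}^*\le\varphi(\lambda)$, and (18) completes the proof. ∎

The logarithm is lost in passing from [1, Theorem 2] to (1). With $\sigma=\rho$ and $\alpha=(0,0,\frac12)$, that theorem gives

$$\mathrm{Pe}^*\ge\tfrac12-\sum_x\mathrm{Tr}[(\rho_x-\rho/2)_+].$$

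By Cheng's analysis of the pretty-good measurement [18], this bound is always within a factor of two of $\mathrm{Pe}^*$.

## 6. Concluding Remarks

For positive classical MACs, the Poor–Verdú-type exponent over product inputs can exceed the reliability function by an unbounded factor (Theorem 1). With the slightly larger class of inputs in Definition 2, it is exactly the exponent for almost all message pairs (Corollary 1). For a fixed input distribution, the quantum bound can lose a logarithmic factor that the classical bound does not, and Theorem 3 gives the exact worst case.

We have not proved that $E^\circ_{\rm PV}=E^\circ$ for positive channels with noncommuting outputs. The loss in (16) comes from using (10) in place of (11), and we do not know whether it is necessary. We also have not tried to minimize the alphabet size in Theorem 1, and do not know whether the same failure occurs with binary inputs.

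## References

[1] T. Kubo and H. Nagaoka, "A fundamental inequality for lower-bounding the error probability for classical and quantum multiple access channels and its applications," arXiv preprint, March 2015.

[2] T. Kubo and H. Nagaoka, "Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels," arXiv:2611.07462, 2026.

[3] H. V. Poor and S. Verdú, "A lower bound on the probability of error in multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, pp. 1992–1994, 1995.

[4] F. Alajaji, P.-N. Chen and Z. Rached, "A note on the Poor–Verdú upper bound for the channel reliability function," *IEEE Trans. Inf. Theory*, vol. 48, no. 1, pp. 309–313, 2002.

[5] P.-N. Chen and F. Alajaji, "A generalized Poor–Verdú error bound for multihypothesis testing and the channel reliability function," arXiv:1107.3474, 2011.

[6] L.-H. Chang, P.-N. Chen, F. Alajaji and Y. S. Han, "Decoder ties do not affect the error exponent of the memoryless binary symmetric channel," arXiv:2007.04080, 2020.

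[7] G. Vazquez-Vilar, A. Tauste Campo, A. Guillén i Fàbregas and A. Martinez, "Bayesian M-ary hypothesis testing: The meta-converse and Verdú–Han bounds are tight," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, pp. 2324–2333, 2016.

[8] T. S. Han, "An information-spectrum approach to capacity theorems for the general multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[9] S.-C. Chang and J. K. Wolf, "On the T-user M-frequency noiseless multiple-access channel with and without intensity information," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

[10] H. C. A. van Tilborg, "An upper bound for codes in a two-access binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 24, no. 1, 1978.

[11] P. Austrin, P. Kaski, M. Koivisto and J. Nederlof, "Sharper upper bounds for unbalanced uniquely decodable code pairs," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

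[13] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[15] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, no. 3, 1981.

[16] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[17] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232, 2025.

[18] H.-C. Cheng, "Simple and tighter derivation of achievability for classical communication over quantum channels," *PRX Quantum*, vol. 4, 040330, 2023.
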